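# Worst-case Number of Graphs Visited by One Online Lasso Update for Matrix-valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Bigot and Maabout learn an undirected graph on $N$ sensors, each recording $F$ features, with a Kronecker-sum Lasso. They update it by a homotopy that changes one edge per step. We study how long one update can be. If $\binom F2\ge N-1$, a single new sample can force the homotopy through every graph on $N$ nodes. This happens with a sample covariance of condition number arbitrarily close to one, and with a net change of one edge. For large $N$ and nonsingular sample covariance, order $\sqrt N$ features are also necessary. For every $F$, including $F=1$, one sample can force $2^{(1-o(1))N^2/2}$ graphs. On other series, with no bound on the condition number, this count is forced on every continuous way of varying the sample weights and the penalty together. For fixed $F$ and bounded condition number, the exponent is also optimal for the number of steps, and it falls to $O(N)$ for directed graphs. All lower bounds are worst-case statements about exact path following.

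## 1 Introduction

When a dependency graph is learned from streaming data, the estimate must be refreshed after each observation. Jiang, Bigot and Maabout (2021) do this for matrix-valued series by deforming the old Lasso problem into the new one and following the solution. They report updates of about 0.2 seconds, against more than 3 seconds for a batch solver, but do not bound the number of steps. Since one observation moves the solution little, one may hope for a good bound when the data are well conditioned, or when the deformation is well chosen. Two lines of work bear on this question.

The first develops homotopy algorithms. Osborne et al. (2000) and Efron et al. (2004) follow the Lasso as the penalty varies. Garrigues and El Ghaoui (2008) add an observation by raising its weight from 0 to 1, and Lei (2017) describes this update by a piecewise linear path. Jiang et al. split a matrix observation into $NF$ such updates.

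The second concerns the length of these paths. Exponential examples go back to Klee and Minty (1972), and for complementarity problems to Murty (1978) and Fathi (1979). Gärtner et al. (2012) give one for support vector machines. The closest result is that of Mairal and Yu (2012): a Lasso regularization path in $p$ variables can have $(3^p+1)/2$ pieces. After random perturbation of an unstructured design, the length is polynomial (Li and Singer, 2018; Sharma, 2026).

The Mairal–Yu example chooses an ill-conditioned $p\times p$ Gram matrix freely. Here there are $p=\binom N2$ edges, but their mutual interactions are fixed by one $N\times N$ matrix. Placing a known example on the edges at a single node gives only $2^{O(N)}$ steps. Moreover, a bound for one path does not rule out a shortcut along another.

We prove the following for series of any length $t\ge5NF$ with nonsingular sample covariance.

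- One update can visit all $2^p$ graphs if $\binom F2\ge N-1$. For large $N$ it cannot if $\binom F2\le N/10-1$ (Theorems 3.4 and 4.1).
- For any $F$, it can visit $2^{p-O(N^{5/3})}$ graphs. Both this and the previous example have condition number arbitrarily close to one (Theorem 3.5(a)).
- Without a bound on the condition number, $2^{p-O(N^{5/3})}$ graphs can be unavoidable even if the penalty is varied freely (Theorem 3.5(b)).
- With condition number $\kappa$, each stage of the update has $O(\kappa p^22^p)$ pieces (Proposition 4.2).

Two ideas are borrowed. Repeated folding underlies the Klee–Minty and Murty examples, and we use it in the tent-map form of Telgarsky (2015). That a symmetric network with weak feedback acts like a feed-forward one is used by Xie and Seung (2003). The new difficulty is that the Kronecker sum repeats each coupling at every node. The resulting interference has to be suppressed while all, or almost all, edges serve as folds.

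**Outlines.** Section 2 recalls the estimator. Section 3 gives the lower bounds and Section 4 the upper bounds. Proofs are in the appendices, and Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $p$ | $\binom N2$, the number of pairs of nodes |
| $z_+$ | $\max(z,0)$ |
| $\mathbf e_r$ | $r$-th basis vector of $\mathbb R^{NF}$ |
| $\mathbf 1_U$ | indicator vector of a coordinate or set of coordinates $U$ |
| $\partial_u$ | partial derivative in coordinate $u$ |

*Table 1: Notations.*

## 2 The Structured Lasso and Its Routes

Let $\mathbf x_\tau=\mathrm{vec}(\mathbf X_\tau)\in\mathbb R^{NF}$. The parameter space $\mathcal K_{\mathcal G}$ consists of the matrices
$$A=\mathrm{diag}(\mathrm{vec}\,D)+A_{\rm F}\otimes I_N+I_F\otimes A_{\rm N},$$
where $A_{\rm F}$ and $A_{\rm N}$ are symmetric with zero diagonal. Its *coordinates* $A_u$ are the entries $D_{jf}$, the entries $[A_{\rm F}]_{fg}$ with $f<g$, and $A_e=[A_{\rm N}]_{ij}$ for each pair $e=\{i,j\}$.

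For $\mu\in[0,1]^{NF}$ and $\lambda>0$, consider minimizing over $\mathcal K_{\mathcal G}$
$$\frac1{2t}\sum_{\tau=1}^t\|\mathbf x_\tau-A\mathbf x_{\tau-1}\|^2+\frac1{2t}\sum_{r=1}^{NF}\mu_r[\mathbf x_{t+1}-A\mathbf x_t]_r^2+2F\lambda\sum_e|A_e|.\tag{2.1}$$
Put
$$\widehat\Gamma_t(0)=\frac1t\sum_{\tau=1}^t\mathbf x_{\tau-1}\mathbf x_{\tau-1}^\top,\qquad \widehat\Gamma_t(1)=\frac1t\sum_{\tau=1}^t\mathbf x_\tau\mathbf x_{\tau-1}^\top.$$
Throughout, $\widehat\Gamma_t(0)$ is positive definite, so the minimizer is unique. Let $\mathcal G(\mu,\lambda)$ be its graph $\{e:A_e\ne0\}$. We measure conditioning by
$$\kappa=\lambda_{\max}\big(\widehat\Gamma_t(0)+\mathbf x_t\mathbf x_t^\top/t\big)\big/\lambda_{\min}\big(\widehat\Gamma_t(0)\big).$$

A *route* is a continuous curve of parameters $(\mu,\lambda)$. It *visits* the graphs $\mathcal G(\mu,\lambda)$ along it. A *data route at level $\lambda$* joins $(\mathbf 0,\lambda)$ to $(\mathbf 1,\lambda)$ with the penalty fixed.

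The algorithm of Jiang et al. follows the *standard route*, which has $NF+1$ *legs*. The first moves the penalty from $\lambda_t$ to $\frac{t+1}t\lambda_{t+1}$ at $\mu=\mathbf 0$. The others raise $\mu_1,\dots,\mu_{NF}$ in turn from 0 to 1, and together form a data route.

A *piece* of a leg is a maximal interval on which the signs of the $A_e$ are constant. The algorithm takes a step whenever an edge enters or leaves. Visited graphs therefore bound its work from below, and pieces bound the number of breakpoints from above.

## 3 Lower Bounds

### 3.1 Cone Problems and Weak Coupling

Fix a positive definite $NF\times NF$ matrix $\Gamma_0$ and two disjoint sets of pairs, the *switches* $S$ and the *relays* $R$. The *cone problem* with forcing $q$ is to minimize
$$\Phi_q(Z)=\frac1{2F}\mathrm{tr}(Z\Gamma_0Z)-\sum_uq_uZ_u$$
over $Z\in\mathcal K_{\mathcal G}$, subject to $Z_e\ge0$ for $e\in S$ and $Z_e=0$ for pairs outside $S\cup R$.

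At the minimizer, a switch is *on* if $Z_e>0$, and *off* if $\partial_e\Phi_q>0$. The minimizer of a strictly convex quadratic over a fixed closed convex set is continuous in its coefficients. Both states thus survive small perturbations, uniformly on compact sets of parameters.

The first lemma generates all on/off patterns from one number.

**Lemma 3.1.** *Let $T(z)=2|z|-1$ and $z_n=T^{n-1}(z)$.*

1. *With $\beta_n=((-2)^{n-1}-1)/3$,*
$$z_n=\beta_n+(-2)^{n-1}z+\sum_{l=1}^{n-1}4(-2)^{n-1-l}(z_l)_+.\tag{3.1}$$
2. *Every vector in $\{-1,1\}^n$ is the sign vector of $(z_1,\dots,z_n)$ for some $z\in(-1,1)$.*
3. *If $k\ge2$ and $|s|\le2^{1-k}$, then $T^k(s)=1-2^k|s|$.*

The second turns such a recursion into a convex problem.

**Lemma 3.2.** *Let $G_\epsilon$ be symmetric, with fixed diagonal entries $d_u>0$ and off-diagonal entries $-w_{uv}\epsilon^{\ell_{uv}}$, where the lengths $\ell_{uv}$ are positive integers. Suppose there are integer heights $h(u)$ such that*
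$$|h(u)-h(v)|\le\ell_{uv}\quad\text{whenever }w_{uv}\ne0.\tag{3.2}$$
*Write $v\to u$ if $w_{uv}\neq0$ and $h(u)-h(v)=\ell_{uv}$. Let $\phi_u(z)=z_+$ for $u\in S$, and $\phi_u(z)=z$ otherwise. Define, in order of increasing height,*
$$z_u=\tilde q_u+\sum_{v\to u}\frac{w_{uv}}{d_u}\phi_v(z_v).\tag{3.3}$$
*Let $y$ minimize $\Phi(y)=\frac12y^\top G_\epsilon y-\sum_ud_u\epsilon^{h(u)}\tilde q_uy_u$ subject to $y_S\ge0$. Then, uniformly for bounded $\tilde q$,*
$$\epsilon^{-h(u)}\big(y_u-\partial_u\Phi(y)/d_u\big)\to z_u\qquad(\epsilon\downarrow0).$$

For small $\epsilon$, a switch is therefore on if $z_u>0$ and off if $z_u<0$. We call $v\to u$ an *arrow* of weight $w_{uv}/d_u$. Couplings for which (3.2) is strict disappear in the limit.

The third lemma realizes cone problems by time series.

**Lemma 3.3.** *Fix a cone problem, a coordinate $\iota$, a vector $q^0$, a real number $c$ and $t\ge5NF$. Put*
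$$q(\nu,\theta)=q^0-\nu\mathbf 1_{S\cup R}-c\,\theta\,\mathbf 1_\iota.$$
*Take finitely many compact subsets of $\mathbb R\times[0,1]$. Suppose that on each, specified switches are on and specified others are off. Then there are $\lambda_0>0$, an index $r_*$ and, for every small $\rho>0$, a series $\mathbf x_0,\dots,\mathbf x_{t+1}$ such that:*

1. *$\widehat\Gamma_t(0)=\Gamma_0$ and $\|\mathbf x_t\|^2=\rho$.*
2. *Whenever $(\nu,\mu_{r_*})$ lies in one of the sets, $\mathcal G(\mu,\lambda_0+\rho\nu/2)$ contains $R$ and the switches specified on. It contains no switch specified off and no pair outside $S\cup R$.*

*Property 2 also holds for all sufficiently close series.*

Multiplying the series by $\sqrt{\lambda/\lambda_0}$ multiplies all relevant penalties by $\lambda/\lambda_0$ and preserves $\kappa$. The value of $\lambda_0$ is thus immaterial.

### 3.2 Construction 1: Visiting Every Graph

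**Theorem 3.4.** *Let $N\ge2$, $\binom F2\ge N-1$, $t\ge5NF$ and $\lambda,\eta>0$. There is a nonempty open set of series with $\kappa<1+\eta$ for which every data route at level $\lambda$ visits all $2^p$ graphs on $N$ nodes. Its first and last graphs differ by one edge.*

The edges joining node $j$ to earlier nodes form a chain of folds. One unpenalized entry of $A_{\rm F}$ per node passes the state of all earlier chains to the next. The proof is in Appendix B.

**Remark 1.** Sparse endpoints do not help. For $N\ge3$, a variant starts at the empty graph, ends at a single edge, and visits at least a quarter of all graphs. This is also proved in Appendix B.

### 3.3 Construction 2: Few Features and Arbitrary Routes

When $F$ is small, $A_{\rm F}$ has too few entries to connect the chains. We replace them by edges attached to $O(N^{2/3})$ auxiliary nodes.

**Theorem 3.5.** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $F\ge1$, $t\ge5NF$ and $\lambda,\eta>0$, and put $p'=p-CN^{5/3}$.*

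*(a) There is a nonempty open set of series with $\kappa<1+\eta$ for which every data route at level $\lambda$ visits at least $2^{p'}$ graphs. Its first and last graphs differ by one edge.*

*(b) There is a nonempty open set of series, with no bound asserted on $\kappa$, for which every route from $(\mathbf 0,\lambda)$ to any point $(\mathbf 1,\lambda')$ visits at least $2^{p'}$ graphs. So does the regularization path at $\mu=\mathbf 0$, on each side of $\lambda$.*

In (b), the starting point is enclosed by nested surfaces in parameter space, each forcing a different graph. The bound covers every order of the $NF$ updates, simultaneous or non-monotone changes of the weights, and every tuning rule for $\lambda_{t+1}$. It also covers a restart of the old problem from a large penalty. The proof is in Appendix C.

## 4 Upper Bounds

The number of features in Theorem 3.4 has the right order.

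**Theorem 4.1.** *If $N$ exceeds an absolute constant and $\binom F2\le N/10-1$, then the standard route never visits all graphs on $N$ nodes.*

There are only $2^p$ graphs, so the exponents in Section 3 are optimal to first order. Pieces also record signs, which leaves room for $3^p$ of them. The next result excludes this under moderate conditioning.

**Proposition 4.2.**

*(a) Each leg has at most $(2p+1)(\kappa p+1)2^p$ pieces.*

*(b) If the symmetry constraints on $A_{\rm N}$ and $A_{\rm F}$ are removed, each leg has at most $(N^23^N+1)^{F^2}$ pieces, whatever $\kappa$.*

*(c) If $\kappa<1+p^{-1/2}$, the whole regularization path at any fixed $\mu$ has at most $p+1$ pieces.*

**Corollary 4.3.** *Fix $F$ and $\kappa_0>1$, and let $t\ge5NF$. Over all penalties and all series with $\kappa\le\kappa_0$, the largest number of pieces on the standard route is $2^{(1+o(1))N^2/2}$ as $N\to\infty$. Without symmetry it is $2^{O(N)}$.*

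This combines Theorem 3.5(a) with parts (a) and (b). Theorem 4.1 and Proposition 4.2 are proved in Appendix D.

**Remark 2.** Part (c) is a monotonicity argument of the kind used by Efron et al. (2004). For $\eta<p^{-1/2}$, it shows that the examples of Theorem 3.4 can be solved from scratch in at most $p$ steps, while the online update needs at least $2^p-1$. It also shows that Theorem 3.5(b) cannot hold with $\kappa$ arbitrarily close to one.

## 5 Conclusion

In the worst case, the online homotopy amounts to exhaustive search over graphs. This holds exactly from order $\sqrt N$ features on, and to first order in the exponent for any number of features. Good conditioning and a small net change do not prevent it. For general data, neither does a better route.

The bad series form open sets, so they have positive probability under every nondegenerate Gaussian model. These sets may be extremely small, and we claim nothing about typical data or the precision needed to write the examples down. The results concern exact path following for the model without trend, and do not apply to approximate solvers. The base of the exponential for the number of pieces, for fixed $F$ and unbounded $\kappa$, is left between 2 and 3.

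## Appendix A. Proof of Results in Section 3.1

*Proof of Lemma 3.1.* Part 1 follows by induction from $T(z)=4z_+-2z-1$.

For part 2, choose $z_n=\pm\frac12$. Going backwards, set $z_l=\pm(z_{l+1}+1)/2$ with the required signs. All these numbers lie in $(-1,1)\setminus\{0\}$.

For part 3, $T(s)\le0$ gives $T^2(s)=1-4|s|$. For $2\le i<k$ the number $1-2^i|s|$ is nonnegative, so $T$ maps it to $1-2^{i+1}|s|$. ∎

*Proof of Lemma 3.2.* For small $\epsilon$, $G_\epsilon$ is positive definite. Put $z^\epsilon_u=\epsilon^{-h(u)}(y_u-\partial_u\Phi(y)/d_u)$. The optimality conditions give $y_u=\epsilon^{h(u)}\phi_u(z_u^\epsilon)$. Hence
$$z^\epsilon=\tilde q+M_\epsilon\phi(z^\epsilon),\qquad [M_\epsilon]_{uv}=\frac{w_{uv}}{d_u}\epsilon^{\ell_{uv}+h(v)-h(u)}\quad(u\ne v),$$
where $M_\epsilon$ has zero diagonal. By (3.2), $M_\epsilon=M+O(\epsilon)$, with $M$ the matrix of arrow weights. Each $\phi_u$ is 1-Lipschitz and vanishes at zero, so entrywise
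$$|z^\epsilon-z|\le|M|\,|z^\epsilon-z|+|M_\epsilon-M|\,|z^\epsilon|.$$
Arrows increase height, so $|M|$ is nilpotent. Iterating gives $\|z^\epsilon-z\|\le K\epsilon\|z^\epsilon\|$, with $K$ independent of $\epsilon$ and $\tilde q$. The claim follows. ∎

*Proof of Lemma 3.3.* Let $A^0$ have coordinates $\lambda_0$ on $R$ and zero elsewhere. Choose a matrix $H=O(\lambda_0+\rho)$ such that, for all $Z\in\mathcal K_{\mathcal G}$,
$$\mathrm{tr}(H^\top Z)=2F\lambda_0\sum_{e\in S\cup R}Z_e+F\rho\sum_uq_u^0Z_u.$$
Set $\Gamma_1=A^0\Gamma_0+H$.

*The past samples.* Put $P=(t\Gamma_0/2)^{1/2}$ and $P'=t\Gamma_1P^{-1}$. For small $\lambda_0$ and $\rho$, the matrix $t\Gamma_0/2-P'P'^\top$ is positive definite. Let $P''$ be its square root. Using the columns of these matrices, form $\mathbf x_0,\dots,\mathbf x_{t-1}$ by concatenating
$$P_r,\ P'_r,\ 0,\ P''_r,\ 0\qquad(r=1,\dots,NF)$$
and padding with zeros. Then $\widehat\Gamma_t(0)=\Gamma_0$. Since $\mathbf x_{t-1}=0$, we have $\widehat\Gamma_t(1)=P'P^\top/t=\Gamma_1$ for any $\mathbf x_t$.

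*The new sample.* Choose a matrix position $(r_*,r')$ at which the coordinate $\iota$ appears. Set
$$\mathbf x_t=\sqrt\rho\,\mathbf e_{r'},\qquad \mathbf x_{t+1}=A^0\mathbf x_t-tFc\sqrt\rho\,\mathbf e_{r_*}.$$
Write $A=A^0+\rho Z$ and $\lambda=\lambda_0+\rho\nu/2$. Up to a term independent of $Z$, the smooth part of (2.1), divided by $F$, equals
$$-2\lambda\rho\sum_{e\in S\cup R}Z_e+\rho^2\Psi(Z),\qquad \Psi(Z)=\Phi_{q(\nu,\mu_{r_*})}(Z)+\frac\rho{2tF}\sum_r\mu_r[Z]_{r,r'}^2.$$
Its derivative in $A_u$ is $-2\lambda[\mathbf 1_{S\cup R}]_u+\rho\,\partial_u\Psi$.

*Optimality.* Let $Z$ minimize $\Psi$ over the cone. As $\rho\to0$, $Z$ and $\nabla\Psi(Z)$ converge to their counterparts in the cone problem, uniformly in $\mu$ and in bounded $\nu$. For small $\rho$, the following therefore hold at $A=A^0+\rho Z$.

- In unpenalized coordinates the derivative is zero.
- On relays, $A_e>0$ and the derivative is $-2\lambda$.
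- On switches, $A_e\ge0$ and the derivative lies in $[-2\lambda,0)$. It equals $-2\lambda$ if $A_e>0$.
- On all other pairs, $A_e=0$ and the derivative is $O(\rho)$.

These are the Lasso optimality conditions, so $A$ minimizes (2.1).

Each pair claimed present has $A_e>0$, and each pair claimed absent has derivative strictly inside $(-2\lambda,2\lambda)$. These strict inequalities hold on finitely many compact sets of parameters. The Lasso solution and its gradient are jointly continuous in the parameters and the data, so the inequalities persist for nearby series. ∎

## Appendix B. Proof of Theorem 3.4

*The Hessian.* Give $\Gamma_0$ the $N\times N$ diagonal blocks $\Gamma=\frac12I-W$ and the off-diagonal blocks $K^{fg}=K^{gf}$. Here $W$ and all $K^{fg}$ are symmetric with zero diagonal. Let $Z$ have diagonal blocks $Y_f$ and feature matrix $Z_{\rm F}$. Block multiplication gives
$$\tfrac12\mathrm{tr}(Z\Gamma_0Z)=\tfrac12\sum_f\mathrm{tr}(Y_f\Gamma Y_f)+\tfrac N2\sum_{f<g}[Z_{\rm F}]_{fg}^2+4\sum_{f<g}\sum_eK_e^{fg}[Z_{\rm F}]_{fg}Z_e.\tag{B.1}$$
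The Hessian of $\Phi_q$ thus has diagonal entries $1$ on pairs, $1/(2F)$ on $D$, and $N/F$ on feature coordinates. Its only off-diagonal entries are:

- $-W_{ii'}$ between the pairs $\{j,i\}$ and $\{j,i'\}$;
- $-W_{ij}/F$ between $\{i,j\}$ and $D_{jf}$;
- $4K^{fg}_e/F$ between the pair $e$ and the feature coordinate $fg$.

Entries of the last kind can be chosen independently of one another.

*Chains.* Set
$$W_{ii'}=4(-2)^{|i-i'|-1}\epsilon^{|2^{i+1}-2^{i'+1}|},\qquad h(i,j)=2^{\min(i,j)+1}+2^{\max(i,j)}.$$
Give $\{i,j\}$ the height $h(i,j)$, and $D_{jf}$ the height $h(j,j)$. For fixed $j$, view $h(i,j)$ as a function of $2^{i+1}$. It has slope $1$ for $i\le j$ and slope $\frac12$ for $i\ge j$. Hence (3.2) holds for the first two kinds of entries, and their only arrows are
$$\{i',j\}\to\{i,j\}\quad(i'<i<j),\qquad \{i,j\}\to D_{jf}\quad(i<j).$$
The former has weight $4(-2)^{i-i'-1}$. No arrow leaves a coordinate of $D$.

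*Connections.* Put $n_j=\binom{j-1}2$, and give the pair $\{i,j\}$, $i<j$, the number $n_j+i$. Choose distinct feature coordinates $u_2,\dots,u_N$. Set $h(u_2)=0$, and $h(u_j)=2^j+1$ for $j\ge3$.

Pairs numbered at most $n_j$ have height at most $2^j$. The pairs $\{i,j\}$ with $i<j$ have height at least $2^j+4$. Taking lengths equal to height differences, we can therefore choose the $K_e^{fg}$ to create these arrows:

- from $u_2$ to each pair $n$, with weight $(-2)^{n-1}$;
- for $j\ge3$, from each pair $l\le n_j$ to $u_j$, with weight $4(-2)^{n_j-l}$;
- for $j\ge3$, from $u_j$ to each $\{i,j\}$ with $i<j$, with weight $(-2)^{i-1}$.

All other $K_e^{fg}$ are zero, and unused feature coordinates have height zero.

*Forcing.* Make every pair a switch. Let $\tilde q$ be $\beta_n$ on pair $n$, $z=1-2\theta$ on $u_2$, and zero elsewhere. Substituting the values at $u_2,\dots,u_N$ turns (3.3) on the pairs into (3.1).

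By Lemma 3.1(2), each of the $2^p$ strict sign patterns occurs at some $\theta\in(0,1)$. At $\theta=0$ all signs are positive. At $\theta=1$ only the first is negative. Lemma 3.2 transfers these finitely many patterns to the cone problem for small $\epsilon$.

Apply Lemma 3.3 with $\iota=u_2$, $\nu=0$ and these values of $\theta$. On any data route, $\mu_{r_*}$ takes every value in $[0,1]$, so every graph is visited. Finally, $\Gamma_0\to\frac12I$ as $\epsilon\to0$. Choosing $\epsilon$ and then $\rho$ small gives $\kappa<1+\eta$, which is an open condition. ∎

*Proof of Remark 1.* Use $z=(2\theta-1)/3$ instead. Since $T(\pm\frac13)=-\frac13$, the first graph is empty and the last has one edge. On each of $(-\frac14,0)$ and $(0,\frac14)$, the numbers $z_1,z_2,z_3$ are nonzero and $T^3$ maps onto $(-1,1)$. Lemma 3.1(2) then gives $2\cdot2^{p-3}$ strict patterns. ∎

## Appendix C. Proof of Theorem 3.5

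Take $\Gamma_0=I_F\otimes\Gamma$ and a forcing supported on pairs. The minimizer of the cone problem then has $Z_{\rm F}=0$ and equal diagonal blocks $Y$. It suffices to study
$$\tfrac12\mathrm{tr}(Y\Gamma Y)-\sum_eq_eY_e\tag{C.1}$$
over symmetric $Y$ with free diagonal and the same constraints on pairs.

### C.1 The network

*Nodes.* Put $m=\lfloor N^{1/3}\rfloor$ and $k=\lfloor(N-2-2m^2)/(m+2)\rfloor$. Take groups $V_a=\{v_{a,1},\dots,v_{a,k}\}$ for $a\le m$. A *block* is a pair $B=(a,b)$ with $a<b$. List the blocks in any order, and add the following nodes:

- $\alpha_B$ and $\omega_B$ for each block;
- $\pi_{BB'}$ whenever $B'$ equals $B$ or immediately follows it;
- $g_j$ and $g'_j$ for $j\le k$, with indices read modulo $k$;
- an entry node $o$.

This uses $mk+2m(m-1)+2k\le N-2$ nodes. Remaining nodes are left uncoupled. For $B=(a,b)$, write
$$(v_0^B,\dots,v_{k+1}^B)=(\alpha_B,v_{a,1},\dots,v_{a,k},\omega_B).$$

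*Pairs.* For $B=(a,b)$ and $j\le k$, the *chain* $(B,j)$ consists of the pairs $\{v_i^B,v_{b,j}\}$, $0\le i\le k+1$. Those with $1\le i\le k$ are switches. The two end pairs are relays.

Order the chains lexicographically. Between consecutive chains $(B,j)$ and $(B',j+1)$, insert a *wire* of four relays:
$$\{\omega_B,g_j\},\quad\{\pi_{BB'},g_j\},\quad\{\pi_{BB'},g'_{j+1}\},\quad\{\alpha_{B'},g'_{j+1}\}.$$
Before the first chain, place the relay $e_0=\{o,v_{b,1}\}$, where $(a,b)$ is the first block. All these pairs are distinct, and they form one sequence.

*Heights.* Let $L_a=(k+7)^a$ and $h(e_0)=0$. Along the sequence, increase the height by $L_a$ at each step within a chain of a block $(a,b)$, and by 1 at every other step. Passing from one chain to the next takes five unit steps.

*Couplings.* Let $\Gamma=\frac12I-W$, where $W$ is symmetric with two kinds of nonzero entries.

First, for each $B=(a,b)$ and $0\le l<i\le k+1$, the entry between $v_l^B$ and $v_i^B$ is
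$$(-2)^{i-1}\epsilon^{iL_a}\quad(l=0),\qquad 4(-2)^{i-1-l}\epsilon^{(i-l)L_a}\quad(l\ge1).$$
Within $V_a$ this does not depend on $b$, so the definition is consistent.

Second, the entry is $\epsilon$ between:

- $v_{b,j}$ and each of $g_j,g'_j$, for all $b$ and $j$;
- $g_j$ and $g'_{j+1}$;
- $\pi_{BB'}$ and each of $\omega_B,\alpha_{B'}$;
- $o$ and the node $\alpha_B$ of the first block.

The matrix $W$ vanishes on every pair in $S\cup R$. The diagonal of $Y$ therefore does not interact with the other variables.

*Checking (3.2).* Two pairs interact exactly when they share a node and their other endpoints are coupled by $W$. The table lists all cases, with $B=(a,b)$.

| Shared node | Other endpoints | Resulting interactions |
|---|---|---|
| $v_{b,j}$ | $v_i^B$ for $a<b$; $V_{b'}$ for $b'>b$; possibly $o$ | within chain $(B,j)$; through $V_{b'}$ (∗); entry step |
| $\omega_B$ | $V_b$; nodes $g_j$ | through $V_b$ (∗); wire step 1 |
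| $g_j$ | nodes $\omega_B,\pi_{BB'}$ | wire step 2 |
| $\pi_{BB'}$ | nodes $g_j,g'_{j+1}$ | wire step 3 |
| $g'_j$ | nodes $\pi_{BB'},\alpha_{B'}$ | wire step 4 |
| $\alpha_B$ | $V_b$; nodes $g'_j$ | through $V_b$ (∗); wire step 5 |

The node $o$ lies in only one pair. Every unstarred interaction has length equal to its height difference, so it is an arrow.

A starred interaction joins pairs at the same position in two chains $(B,j)$ and $(B,j')$ of a single block, say $B=(a,b)$. Its length is $|j-j'|L_b$. The height difference is
$$|j-j'|\big((k+1)L_a+5\big)<|j-j'|L_b.$$
So (3.2) holds, and no starred interaction is an arrow.

*Forcing.* Let $e_1$ be the first relay of the second chain. Let $\tilde q$ be $s$ on $e_0$, $-2\theta$ on $e_1$, $\beta_i$ at each position $i\ge1$ of each chain, and zero elsewhere. The forcing in (C.1) then has the form
$$q=q^0+s\mathbf 1_{e_0}-c\,\theta\,\mathbf 1_{e_1}.\tag{C.2}$$

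In the network (3.3), wires copy their input. By (3.1), a chain with input $z$ has values $z,T(z),\dots,T^{k-1}(z)$ at its switches, and output $T^k(z)$.

Let $E$ be the set of switches outside the first chain. Their values, in order, are
$$z,\ T(z),\ T^2(z),\dots,\qquad\text{where } z=T^k(s)-2\theta.\tag{C.3}$$
Since $mk=N-O(N^{2/3})$,
$$|E|=k^2\tbinom m2-k=p-O(N^{5/3}).$$
For each $E'\subset E$, use Lemma 3.1(2) to fix $z_{E'}\in(-1,1)$ giving positive values on $E'$ and negative values on $E\setminus E'$.

*Proof of (a).* Take $s=1$ and absorb it into $q^0$, so that $z=1-2\theta$. Each $E'$ occurs at $\theta=(1-z_{E'})/2$. All switches have positive values at $\theta=0$. At $\theta=1$, exactly one is negative and the others are positive. Lemmas 3.2 and 3.3, with $\nu=0$ and $\iota=e_1$, now conclude the proof as in Appendix B. ∎

### C.2 Letting the penalty vary

Build the network on a set $V$ of $n=N-2$ nodes. Define the compact sets
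$$\Lambda_{E'}=\{(s,\theta):\theta\ge0,\ 2^k|s|+2\theta=1-z_{E'}\}.$$
On $\Lambda_{E'}$ we have $|s|<2^{1-k}$, so Lemma 3.1(3) and (C.3) give $z=z_{E'}$. Fix $\epsilon$ so that, throughout each $\Lambda_{E'}$, the switches of $E'$ are on and those of $E\setminus E'$ are off.

A change of penalty adds the forcing $-\nu$ to every pair in $S\cup R$. We use two more nodes $\zeta,\gamma$ to cancel it on all existing pairs except $e_0$.

*The enlarged problem.* Write $\Gamma$ as the Gram matrix of independent vectors $\varphi_j$, $j\in V$. Let $\psi$ in their span satisfy
$$\langle\psi,\varphi_j\rangle=\frac{n+2}{2(n+1)}\quad(j\ne o),\qquad\langle\psi,\varphi_o\rangle=-\frac{n+2}{2(n+1)}.$$
Take orthonormal vectors $f_1,f_2$ perpendicular to this span. For $\delta>0$, put
$$\varphi_\zeta=-\sum_{j\in V}\varphi_j+\delta f_1,\qquad\varphi_\gamma=\delta f_2+\delta^2\psi.$$
The enlarged Gram matrix is positive definite. Add the relays $\{\gamma,j\}$ for $j\in V\cup\{\zeta\}$, with $q^0=0$ on them. Use the forcing $q=q(\nu,\theta)$ of Lemma 3.3, with $\iota=e_1$.

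Parametrize the new variables, all of which are unconstrained, by
$$Y_{\gamma\zeta}=\delta^{-2}\tau,\qquad Y_{\gamma j}=\delta^{-2}\tau+r_j,\qquad Y_{\gamma\gamma}=\xi/\delta,\qquad Y_{\zeta\zeta}=\xi'.$$
The quadratic term of (C.1) is $\frac12\sum_i\|\sum_jY_{ij}\varphi_j\|^2$. With sums over $j\in V$, the vectors inside the norms are
$$\begin{aligned}
i\in V:&\quad\textstyle\sum_jY_{ij}\varphi_j+(\tau+\delta^2r_i)\psi+(\tau/\delta+\delta r_i)f_2,\\
i=\gamma:&\quad\textstyle\sum_jr_j\varphi_j+\delta\xi\psi+(\tau/\delta)f_1+\xi f_2,\\
i=\zeta:&\quad\textstyle-\xi'\sum_j\varphi_j+\tau\psi+\delta\xi'f_1+(\tau/\delta)f_2.
\end{aligned}$$
The new relays add the linear term $\nu((n+1)\delta^{-2}\tau+\sum_jr_j)$. The only terms with negative powers of $\delta$ are therefore
$$\delta^{-2}\Big(\frac{n+2}2\tau^2+(n+1)\nu\tau\Big).$$

*The limit.* Substitute $\tau=\tau_0+\delta\tau'$, where $\tau_0=-\nu(n+1)/(n+2)$. These terms become a constant plus $(n+2)\tau'^2/2$. Drop the constant. As $\delta\to0$, uniformly for bounded $(\nu,\theta)$, the coefficients of the objective converge to those of
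$$\begin{aligned}
&\tfrac12\sum_{i\in V}\Big\|\sum_jY_{ij}\varphi_j+\tau_0\psi\Big\|^2-\sum_{e\subset V}q_eY_e\\
&+\tfrac12\Big\|\sum_jr_j\varphi_j\Big\|^2+(\nu+\tau_0)\sum_jr_j+\tfrac12\xi^2+\tfrac12\Big\|\tau_0\psi-\xi'\sum_j\varphi_j\Big\|^2+\tfrac{n+2}2\tau'^2.
\end{aligned}$$
This limit is strictly convex, and its second line involves only the new variables.

In the first line, $\psi$ adds $\tau_0\langle\psi,\varphi_i+\varphi_j\rangle$ to the coefficient of the pair $\{i,j\}$. This equals $-\nu$ on all old switches and relays except $e_0$, where it is zero. It cancels the coefficient $+\nu$ coming from $q$, except on $e_0$. The added linear terms on the diagonal are irrelevant, since the diagonal does not interact with the pairs.

On the old pairs, the limit is thus the problem with forcing (C.2) and $s=-\nu$. Each $\Lambda_{E'}$ is symmetric in $s$. By continuity, for small $\delta$, the switches of $E'$ are on and those of $E\setminus E'$ are off whenever $(\nu,\theta)\in\Lambda_{E'}$.

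*Proof of (b).* Apply Lemma 3.3 to these sets. At a parameter $(\mu,\lambda')$, put $\nu=2(\lambda'-\lambda_0)/\rho$. The continuous function $2^k|\nu|+2\mu_{r_*}$ is zero at $(\mathbf 0,\lambda_0)$ and at least 2 when $\mu=\mathbf 1$. For small $\rho$, it also exceeds 2 at $\lambda'=\lambda_0/2$ and at $\lambda'=2\lambda_0$.

On each route in the statement, this function therefore takes every value $1-z_{E'}\in(0,2)$. At such a point the graph meets $E$ exactly in $E'$. Hence at least $2^{|E|}$ graphs are visited. ∎

## Appendix D. Proof of Results in Section 4

*Reduction to linear forcing.* Along a leg, the solution is a positive multiple of the minimizer of
$$\tfrac12Q(A)-\ell_0(A)-\theta\,\ell_1(A)+\sum_e|A_e|.\tag{D.1}$$
Here $Q$ is a positive multiple of the Hessian form at the start of the leg, $\ell_0$ and $\ell_1$ are fixed linear forms, and $\theta$ varies monotonically.

For a penalty leg, substitute $A=\lambda A'$, divide by $2F\lambda^2$, and take $\theta=1/\lambda$.

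For a data leg (compare Lei, 2017), write the varying term as $\mu_r(y-\ell(A))^2/(2t)$. At the solution it has the same gradient as $-\theta\ell(A)$, where $t\theta=\mu_r(y-\ell(A))$. Let $g(\theta)$ be the value of $\ell$ at the minimizer with this linear term. Then $g$ is nondecreasing and
$$t\theta=\mu_r(y-g(\theta)).$$
If $y=g(0)$, this forces $\theta=0$. Otherwise $\theta\ne0$ for $\mu_r>0$, and the equation determines $\mu_r$ from $\theta$. The map $\mu_r\mapsto\theta$ is then continuous and injective, hence monotone.

For a given sign vector, the optimality conditions of (D.1) are linear equations and inequalities in $(\theta,A)$. That sign vector thus occupies an interval of $\theta$. It is enough to count sign vectors. The reduction applies equally without symmetry.

We use the standard arrangement bound: $H$ strict affine inequalities on $\mathbb R^d$ have at most $\sum_{i\le d}\binom Hi$ truth patterns.

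*Proof of Theorem 4.1.* Fix a matching $M$ with $\lfloor N/2\rfloor$ edges, and fix a leg. Whenever the graph is contained in $M$, the minimizer of (D.1) also solves the problem restricted to $A_e=0$ for $e\notin M$.

Given $A_{\rm F}$, the restricted problem separates over the edges of $M$. After minimizing out $D$, each $A_e$ solves a scalar Lasso whose linear coefficient $\chi_e$ is affine in $(\theta,A_{\rm F})$. The edge is present exactly when $\chi_e>1$ or $\chi_e<-1$.

The subgraph is therefore determined by at most $N$ inequalities in dimension $1+\binom F2\le N/10$. One leg visits at most
$$\sum_{i\le N/10}\binom Ni\le2^{0.47N}$$
subgraphs of $M$. For large $N$ we have $(NF+1)2^{0.47N}<2^{\lfloor N/2\rfloor}$, so some subgraph of $M$ is missed. ∎

*Proof of Proposition 4.2(a).* Minimize (D.1) over the unpenalized coordinates. The form $Q$ has condition number at most $\kappa$ in the Frobenius norm. The minimum of $\|A\|_{\rm Frob}^2$ over those coordinates is $2F\sum_eA_e^2$. After a scalar rescaling, we obtain a Lasso in $y\in\mathbb R^p$ with unit penalty and Hessian $I\preceq G\preceq\kappa I$.

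Its optimality conditions read
$$y(\theta)=a+\theta v-G^{-1}w(\theta),\qquad w(\theta)\in\partial\|y(\theta)\|_1\subset[-1,1]^p,$$
for fixed vectors $a$ and $v$. Since $\|G^{-1}w\|_\infty\le\sqrt p$, we have $w_j=\mathrm{sign}(a_j+\theta v_j)$ outside the interval
$$I_j=\{\theta:|a_j+\theta v_j|\le\sqrt p\}.$$

The endpoints of the $I_j$ cut the line into at most $2p+1$ closed intervals $J$. Fix one, and let $U=\{j:J\subset I_j\}$. For $j\notin U$, the continuous function $w_j$ is constant on $J$.

Between two points of $J$, monotonicity of the subdifferential gives $\langle\Delta w,\Delta y\rangle\ge0$. Hence
$$\kappa^{-1}\|\Delta w\|^2\le\Delta w^\top G^{-1}\Delta w\le|\Delta\theta|\,\|v_U\|\,\|\Delta w\|.$$
If $J$ is unbounded, then $v_U=0$ and $w$ is constant on $J$. Otherwise $|J|\,|v_j|\le2\sqrt p$ for $j\in U$, so $|J|\,\|v_U\|\le2p$. Cut $J$ into $\lfloor\kappa p\rfloor+1$ equal parts. On each part, $\|\Delta w\|<2$.

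No coordinate of $y$ can take both signs on such a part. Each part therefore carries at most $2^p$ sign vectors, which gives the bound. ∎

*Proof of (b).* Without symmetry and given $A_{\rm F}$, problem (D.1) separates into $N$ row problems with $N-1$ penalized variables each. Their Hessians are fixed. Their linear terms are affine in $(\theta,A_{\rm F})$, which has dimension at most $F^2$.

For each row and each of its $3^{N-1}$ sign vectors, solve the linear optimality equations. The sign vector occurs exactly when at most $2(N-1)$ affine inequalities hold. Each is strict or the negation of a strict one.

The full sign vector is thus determined by at most $H=N^23^N$ truth values. There are at most $(H+1)^{F^2}$ patterns. ∎

*Proof of (c).* Eliminate the unpenalized coordinates in (2.1), and normalize the Hessian $G$ as in (a). On a piece with active set $U$ and signs $\sigma$, the derivative of the active coefficients in $\lambda$ is a negative multiple of $(G_{UU})^{-1}\sigma$. We have
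$$\|(G_{UU})^{-1}\sigma-\sigma\|_\infty\le(\kappa-1)\sqrt p<1,$$
so $(G_{UU})^{-1}\sigma$ has signs $\sigma$. Every $|A_e|$ is therefore nonincreasing in $\lambda$. The supports are nested and no sign is reversed, which leaves at most $p+1$ pieces. ∎
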